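# A sharp sample size for the Gaussianity of template estimates of random convex surfaces and their meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coulaud and Richard model the currents of random surfaces as Gaussian linear forms. They estimate the mean current, or template, from $K$ meshes of precision $\rho$ in a space of dimension $N$. We ask when this estimate is nearly Gaussian if the data are actual surfaces. We consider uniformly convex surfaces in a periodic cube, with a nonzero template. Their positions, sizes and orientations have regular densities, which are positive for positions and orientations. They are observed exactly ($\rho=0$), or through convex meshes with $O(1/\rho)$ faces and Hausdorff error $O(\rho)$, and are expanded on the $N$ lowest Fourier modes. Let $K\to\infty$, with $\rho$ below a fixed constant. We prove that the total variation distance from the estimate to the Gaussian law with the same mean and covariance tends to $0$ if and only if $K\gg N^{5/3}+\rho N^2$. It tends to $1$ if and only if $K\ll N^{5/3}+\rho N^2$. In between, it is asymptotically an explicit function of the skewness.

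**Keywords and phrases:** surface statistics, mathematical currents, template estimation, high-dimensional central limit theorem, convex bodies.

## 1. Introduction

Since the work of Vaillant and Glaunès [16], surfaces in Computational Anatomy have often been handled as currents, that is, through the fluxes of vector fields across them. Coulaud and Richard [6] built a statistical model on this representation. In their model, the current of the $i$th observed mesh is
$$S_i^\rho=\mu+B_i+\epsilon_i^\rho,\qquad i=1,\dots,K.\tag{1}$$
Here $\mu$ is the template and $\rho$ is the largest area of a face. The variations $B_i$ and the errors $\epsilon_i^\rho$ are Gaussian linear forms. The template is estimated by projecting the sample mean on a space of dimension $N$. This estimate is consistent as $K,N\to\infty$ and $\rho\to0$, with no relation between the three parameters.

The flux of a given field across a surface of bounded area is a bounded random variable, so it is Gaussian only if it is constant. Model (1) is therefore an approximation. One may still hope that it gives the right law for the estimate, which averages many surfaces. How many surfaces does this take, and does the answer depend on the meshes?

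We answer both questions for uniformly convex surfaces with random position, size and orientation in a periodic cube, expanded on the Fourier basis. When the template is nonzero, the critical sample size is
$$K\asymp N^{5/3}+\rho N^2.\tag{2}$$
Thus $K$ smooth surfaces give $o(K^{3/5})$ jointly Gaussian coefficients. Meshes of a fixed small precision, however fine, give only $o(K^{1/2})$.

General central limit theorems do not reach (2). After standardization, a surface is an isotropic vector of length $O(\sqrt N)$. For such vectors, the Wasserstein bounds of Zhai [18], Eldan, Mikulincer and Zhai [8] and Bonis [3] require $K\gg N^2$, which cannot be improved in that class [18]. The fourth-moment quantity in Zhilova's recent bounds over convex sets [19] is also of order $N^2/K$. Smaller samples suffice in Wasserstein distance for log-concave summands [8], but our summands may be carried by a set of dimension seven. Growing numbers of coefficients of random point configurations were studied in [7]. The closest model for our statement is the transition from Wishart to Gaussian matrices [5, 9], whose profile was found by Rácz and Richey [13]. That computation uses explicit densities, which are not available here.

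The exponent $5/3$ comes from curvature. About $N^2$ triangles of frequencies can contribute to the third moments. Averaging over the size of a curved surface cancels most of their contribution, except for nearly flat triangles, which form a proportion $N^{-1/3}$. The same resonance is familiar for acoustic waves [17]. On a mesh the cancellation is incomplete, and we show that the loss has order exactly $\rho N^2$. To pass from third moments to total variation, we combine Bergström's expansion [2] with an integration by parts of Malliavin type, as used in fixed dimension in [1]. Small translations of the surfaces provide all the smoothing, so no noise is added to the data.

Section 2 presents the observation model and determines the order of the skewness of a random surface. Section 3 derives the Gaussian approximation of the estimate and the threshold (2). Supporting propositions are proved in the Appendix.

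## 2. Surface modeling

### 2.1. Representations of surfaces

Let $\mathcal D=(\mathbb R/2\pi\mathbb Z)^3$. Let $V$ be a reproducing kernel Hilbert space of $C^1$ vector fields on $\mathcal D$ which contains the trigonometric polynomials. Fields are extended periodically to $\mathbb R^3$. A closed surface $F\subset\mathbb R^3$, with outer normal $\nu$ and area measure $\sigma$, is represented by the linear form $w\mapsto\int_Fw\cdot\nu\,d\sigma$.

For an integer $n\ge1$, set
$$I^N=\{k\in\mathbb Z^3:0<|k|\le n\},\qquad N=|I^N|\asymp n^3.$$
Let $V^N$ be spanned by the gradients of $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for $k\in I^N$. It has dimension $N$. Divergence-free fields are omitted because they have zero flux.

We denote by $\mathcal H$ the real Euclidean space of complex arrays $(\theta_k)_{k\in I^N}$ with $\theta_{-k}=\overline{\theta_k}$. Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$. We write $\hat u(\xi)=\int e^{-\mathrm i\xi\cdot x}u(x)\,dx$ and $\xi^\circ=\xi/|\xi|$.

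### 2.2. Observation model

**Assumption 1.** *The shape $\Omega$ is a random convex body in the unit ball. Its boundary is $C^2$, with principal curvatures in $[1/C_0,C_0]$. For $\rho>0$, $\Omega^\rho$ is a random convex polytope in the unit ball, with at most $C_0/\rho$ faces, at Hausdorff distance at most $C_0\rho$ from $\Omega$. We set $\Omega^0=\Omega$.*

For instance, after enlarging $C_0$, one may take for $\Omega^\rho$ the convex hull of a maximal $\sqrt\rho$-separated subset of $\partial\Omega$.

**Assumption 2.** *The position $y$, the size $r$ and the orientation $R$ are independent of each other and of $(\Omega,\Omega^\rho)$. The position has a smooth positive density $f$ with respect to the uniform law on $\mathcal D$. The size has a density $g\in C^\infty(\mathbb R)$ supported in $[1,2]$. The orientation has a density on $SO(3)$ lying between two positive constants.*

Let $S^\rho$ represent the surface $y+rR\,\partial\Omega^\rho$. The observations $S_1^\rho,\dots,S_K^\rho$ are independent copies of $S^\rho$, and the template is $\mu(w)=\mathbb E[S^0(w)]$.

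**Assumption 3.** *The template $\mu$ is not zero.*

This holds, for example, if $\Omega\subset B(0,3/4)$ and $f$ has a nonzero Fourier coefficient at some $k$ with $|k|=1$.

Throughout, $0\le\rho\le\rho_0$, where $\rho_0>0$ is sufficiently small. The constants $\rho_0,c,C$ depend only on $C_0$ and on the laws of $\Omega,y,r,R$. We set
$$\tau=\rho+1/n,\qquad\text{so that}\qquad n^6\tau\asymp N^{5/3}+\rho N^2.$$

We record some consequences of Assumption 1 for $F=\partial\Omega^\rho$. Let $H$ be the support function of $\Omega$. For $x\in F$, let $\bar\nu(x)$ be the normal of $\partial\Omega$ at the point nearest to $x$. This is a Lipschitz function of $x$. By Blaschke's theorem [14, Section 3.2], a ball of radius $1/C_0$ rolls freely in $\Omega$, and $\Omega$ slides freely in a ball of radius $C_0$. Hence $H-|\cdot|/C_0$ is sublinear and, for $x\in F$ and $|\omega|=1$,
$$c|\omega-\bar\nu(x)|^2-C\rho\le H(\omega)-\omega\cdot x\le C|\omega-\bar\nu(x)|^2+C\rho.\tag{3}$$
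Taking $\omega=\nu(x)$ gives the first two bounds below, and convexity gives the third:
$$|\nu-\bar\nu|\le C\sqrt\rho,\qquad|\nu(x)-\nu(x')|\le C(|x-x'|+\sqrt\rho),\qquad\sigma(B(x,t))\le4\pi t^2.\tag{4}$$
In particular, $F$ is a graph in a ball of fixed radius around each of its points. The Gauss map of $\partial\Omega$ is bi-Lipschitz, so faces have diameter at most $C\sqrt\rho$. For the same reason, if $t\ge\sqrt\rho$, the set $\{x\in F:|\bar\nu(x)\times\omega|\le t\}$ lies in two balls of radius $Ct$.

The restriction of $S^\rho$ to $V^N$ is encoded by the vector $X\in\mathcal H$ with coordinates
$$X_k=S^\rho(\mathrm ik\,e^{-\mathrm ik\cdot x})=e^{-\mathrm ik\cdot y}\,r\,a(rR^{-1}k),\qquad a(\xi)=\mathrm i\xi\cdot\widehat{\nu\sigma}(\xi)=|\xi|^2\,\widehat{\mathbf 1_{\Omega^\rho}}(\xi).\tag{5}$$
Let $\Sigma$ be its covariance. The following proposition is proved in the Appendix.

**Proposition 1.** *Under Assumptions 1 and 2,*
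$$|X|^2\le CN,\qquad c\le\mathbb E|X_k|^2\le C,\qquad cI\preceq\Sigma\preceq\mathbb E[XX^T]\preceq CI.$$

### 2.3. Skewness of a random surface

Let $Y=\Sigma^{-1/2}(X-\mathbb EX)$. Mardia's skewness [10] is $\beta=\|\mathbb E\,Y^{\otimes3}\|^2$.

**Theorem 1** (Order of the skewness)**.** *Under Assumptions 1 and 2, for $0\le\rho\le\rho_0$,*
$$\beta\le C(N^{5/3}+\rho N^2).$$
*If Assumption 3 also holds, there is $N_0$, independent of $\rho$, such that $\beta\ge c(N^{5/3}+\rho N^2)$ for $N\ge N_0$.*

*Proof.* By Proposition 1, $\sqrt\beta\asymp\|\mathbb E(X-\mathbb EX)^{\otimes3}\|$. Moreover $|\mathbb EX|\le C$ and $\|\mathbb EX^{\otimes2}\|\le C\sqrt N$, so centering changes this norm by $O(n^{3/2})$. Since $n^3\sqrt\tau\ge n^{5/2}$, it suffices to compare $n^3\sqrt\tau$ with
$$\|\mathbb EX^{\otimes3}\|=\Big(\sum_{k_1,k_2,k_3\in I^N}|\mathbb E[X_{k_1}X_{k_2}X_{k_3}]|^2\Big)^{1/2}.$$

*Upper bound.* Averaging over $y$ produces the Fourier coefficient of $f$ at $k_0=k_1+k_2+k_3$, which decays rapidly. By Minkowski's inequality, we may fix $k_0$ and the pair $(\Omega,\Omega^\rho)$. By symmetry, we may assume $|k_1|\ge|k_2|,|k_3|$. We must show that the $\ell^2$ norm of
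$$\mathbb E_{r,R}\prod_{l=1}^3r\,a(rR^{-1}k_l)$$
over these triples is at most $C(1+|k_0|)n^3\sqrt\tau$.

We sort the points of $F$ by the angle between their normal and the frequency. Let $\alpha_j=2^j\sqrt\tau$, and let $j^*$ be the least $j\ge0$ with $\alpha_j\ge1$. The next proposition is proved in the Appendix.

**Proposition 2.** *There are functions $\chi_j:F\times S^2\to[0,1]$, for $0\le j\le j^*$, which are even in $\omega$, vanish when $|\bar\nu(x)\times\omega|>3\alpha_j$, and satisfy $\chi_{j^*}=1$. They can be chosen so that the functions*
$$a_j(\xi)=\mathrm i\int_F\chi_j(x,\xi^\circ)\,\xi\cdot\nu(x)\,e^{-\mathrm i\xi\cdot x}d\sigma(x)$$
*satisfy, for $m>0$,*
$$\int_{|\xi|\le m}|a_j|^2\le Cm^3,\qquad\int_{|\xi|\le m}|a_j-a_{j-1}|^2\le C8^{-j}m^3(1+n/m)^{3/2}\quad(j\ge1),\tag{6}$$
*and, for $m\ge1$, $\vartheta\ge\alpha_j$, $\omega\in S^2$, $r\ne0$ and $R\in SO(3)$,*
$$\sum_{0<|k|\le m,\ |k^\circ-\omega|\le\vartheta}|r\,a_j(rR^{-1}k)|^2\le C(1+|r|)^5m^3\vartheta^2.\tag{7}$$

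Since $a_{j^*}=a$, the product of three factors $a$ telescopes into products $b_1b_2b_3$. At level $0$, all three factors are $a_0$. At each level $j\ge1$ there are three products. In each of them, one factor is $a_j-a_{j-1}$ and the others belong to $\{a_j,a_{j-1}\}$.

Fix a product of level $j$ and write $\alpha=\alpha_j$. Exchanging the indices $2$ and $3$ if needed, we assume that $b_3$ is not the difference. Put
$$\xi_l=R^{-1}k_l,\qquad A_l=r\,b_l(r\xi_l),\qquad\delta=|k_2|+|k_3|-|k_2+k_3|.$$

For fixed $R$, the function $r\mapsto A_1A_2A_3$ on $\mathbb R$ is $r^6$ times a superposition of exponentials $e^{-\mathrm irt}$. Here $t=\sum_l\xi_l\cdot x_l$, with $x_l\in F$ and $|\bar\nu(x_l)\times\xi_l^\circ|\le3\alpha$. By (3), there are signs $\epsilon_l$ such that
$$t=\sum_l\epsilon_lH(\epsilon_l\xi_l)+O(n\alpha^2).$$
We now use that $H-|\cdot|/C_0$ is sublinear and Lipschitz, and that $|\sum_l\xi_l|=|k_0|$. If the signs agree, the last sum has modulus at least $\sum_l|k_l|/C_0-C|k_0|$. If $\epsilon_p=\epsilon_q\ne\epsilon_l$, it has modulus at least $(|k_p|+|k_q|-|k_l|)/C_0-C|k_0|$. Since $k_1$ is the longest vector, both cases give
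$$|t|\ge\delta/C_0-C(n\alpha^2+|k_0|).\tag{8}$$

Let $\varpi(r)=(1+|r|)^{-5}$. We claim that
$$\Big|\int gA_1A_2A_3\,dr\Big|\le\frac{C(1+|k_0|)}{1+\delta/(n\alpha^2)}\int|A_1A_2A_3|\,\varpi^2\,dr.\tag{9}$$
Note that $n\alpha^2\ge1$. The claim is immediate if $\delta\le C'(n\alpha^2+|k_0|)$, for a large constant $C'$. Otherwise (8) gives $|t|\ge t_0=\delta/(2C_0)\ge1$. Choose a Schwartz function $\psi$ of integral one, with $\hat\psi$ supported in $(-1,1)$. The integral is unchanged when $g$ is replaced by $g-g*[t_0\psi(t_0\,\cdot)]$. This function is bounded by $C\varpi^2/t_0$, which proves (9).

Write $\langle\!\langle\cdot\rangle\!\rangle$ for integration against $\varpi(r)\,dr\,dR$, where $dR$ is Haar measure. In polar coordinates,
$$\langle\!\langle|A_l|^2\rangle\!\rangle=C|k_l|^{-3}\int\varpi(|\xi|/|k_l|)\,|b_l(\xi)|^2d\xi.$$
By (6), this is at most $C$. If $b_l$ is the difference, it is at most $C8^{-j}(n/|k_l|)^{3/2}$. As $|k_1|\ge|k_2|$, we get
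$$\Big(\sup_{k_1}\langle\!\langle|A_1|^2\rangle\!\rangle\Big)\langle\!\langle|A_2|^2\rangle\!\rangle\le C8^{-j}(n/|k_2|)^{3/2}.\tag{10}$$

For the third factor, observe that
$$\delta=\frac{|k_2||k_3|\,|k_2^\circ-k_3^\circ|^2}{|k_2|+|k_3|+|k_2+k_3|}\ge\frac{|k_2||k_3|}{4n}|k_2^\circ-k_3^\circ|^2.$$
Let $M\ge1$ and $m\le n$. If $\delta\le Mn\alpha^2$ and $m/2<|k_3|\le m$, then $|k_2^\circ-k_3^\circ|^2\le8Mn^2\alpha^2/(m|k_2|)$. Apply (7) and sum over $m=n,n/2,\dots$ This bounds the sum of $\varpi|A_3|^2$ over $\{k_3:\delta\le Mn\alpha^2\}$ by $CMn^4\alpha^2/|k_2|$. Summing over dyadic $M$ gives, for all $r$ and $R$,
$$\sum_{k_3}\frac{\varpi|A_3|^2}{(1+\delta/(n\alpha^2))^2}\le\frac{Cn^4\alpha^2}{|k_2|}.\tag{11}$$

Integrate (9) in $R$ and use the Cauchy–Schwarz inequality in the form
$$\langle\!\langle\varpi|A_1A_2A_3|\rangle\!\rangle^2\le\langle\!\langle|A_1|^2\rangle\!\rangle\,\langle\!\langle|A_2|^2\,\varpi|A_3|^2\rangle\!\rangle.$$
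We sum first over $k_3$ with (11), and then over $k_2$ with (10). The squared $\ell^2$ norm of $\mathbb E_{r,R}[A_1A_2A_3]$ is at most
$$C(1+|k_0|)^2\,8^{-j}n^3\alpha^2\sum_{k_2\in I^N}(n/|k_2|)^{5/2}\le C(1+|k_0|)^2\,2^{-j}n^6\tau.$$
The square roots are summable in $j$, and the upper bound follows.

*Lower bound.* The flux of a fixed field can be recovered from a cubic form in the high frequencies. The next proposition, proved in the Appendix, bounds the norm of this form.

**Proposition 3.** *Let $w$ be a real trigonometric polynomial field. For $0<\varepsilon<1$ and $\varepsilon^2n\ge4$, there is a deterministic array $T$ on $(I^N)^3$ with $\|T\|\le C_w/(\varepsilon n^3\sqrt\tau)$ such that*
$$\sum T(k_1,k_2,k_3)X_{k_1}X_{k_2}X_{k_3}=S^\rho(w)+o(1).$$
*The error tends to $0$, uniformly over all realizations, when $\varepsilon\to0$, $\rho\to0$ and $\varepsilon^2n\to\infty$.*

By Assumption 3, we may choose $w$ with $\mu(w)=2$. The divergence theorem gives $\mathbb ES^\rho(w)=2+O(\rho)$. Fix $\varepsilon$ and $\rho_0$ small enough. For large $n$, the cubic form then has expectation at least $1$. Hence $\|\mathbb EX^{\otimes3}\|\ge1/\|T\|\ge cn^3\sqrt\tau$. □

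## 3. Template estimation

### 3.1. Estimates

The estimate $\widehat{\mu_K^{N,\rho}}$ of [6] is the linear form which has its Riesz representative in $V^N$ and agrees on $V^N$ with $K^{-1}\sum_iS_i^\rho$. Let $d_K^{N,\rho}\in[0,1]$ be the total variation distance between its law and the Gaussian law with the same mean and covariance. Since the means are matched, the bias due to meshing does not enter this distance.

The estimate is an injective affine function of $K^{-1/2}\sum_iY_i$, where the $Y_i$ are independent copies of $Y$. So $d_K^{N,\rho}$ is the distance between the law of this sum and the standard Gaussian law $\gamma$ on $\mathcal H$. In particular, it does not depend on the kernel of $V$.

### 3.2. Gaussian approximation

**Theorem 2** (Profile of the transition)**.** *Suppose that Assumptions 1 and 2 hold. Let $K\to\infty$, with $0\le\rho\le\rho_0$ and $N^{5/3}+\rho N^2=O(K)$. Then*
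$$d_K^{N,\rho}=\operatorname{erf}\sqrt{\frac{\beta}{48K}}+o(1),\qquad\text{where }\operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du.$$

*Proof.* Let $t=\mathbb EY^{\otimes3}/(6\sqrt K)$. By Theorem 1, $6\|t\|^2=\beta/(6K)$ is bounded. Passing to a subsequence, we assume that it converges to $v^2$, with $v\ge0$.

Let $Y'$ be an independent copy of $Y$. For $l\ge2$ and $|\theta|=1$, the bound $|Y|^2\le CN$ gives
$$\|\mathbb EY^{\otimes l}\|^2=\mathbb E\langle Y,Y'\rangle^l\le C_lN^{l-1},\qquad\|t(\theta,\cdot,\cdot)\|^2\le\frac{\mathbb E[\langle Y,Y'\rangle^2\langle Y,\theta\rangle^2]}{36K}\le\frac{CN}K.\tag{12}$$

*Gaussian terms.* Let $t_j$ be the symmetrization of $t^{\otimes j}$. Let $W_j$ be the element of the Wiener chaos of order $3j$ defined by
$$\int\phi W_j\,d\gamma=\int\langle t_j,\nabla^{3j}\phi\rangle\,d\gamma.$$
Then $\int W_j^2d\gamma=(3j)!\,\|t_j\|^2$.

The product formula [11, Chapter 2] expands $W_1W_j$ over all contractions of $t$ with $t^{\otimes j}$. The empty contraction gives $W_{j+1}$. The full contractions with a single factor give $6j\|t\|^2W_{j-1}$. Every other term contains two copies of $t$ contracted along exactly one or two indices. By (12), such a contraction has norm at most $C\|t\|\sqrt{N/K}=o(1)$. Hence, in $L^2(\gamma)$,
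$$W_{j+1}=W_1W_j-jv^2W_{j-1}+o(1).$$
By hypercontractivity, this holds in every $L^p(\gamma)$ with $p<\infty$. Thus $W_j=h_j(W_1)+o(1)$, where $h_j$ is defined by $\sum_jh_j(x)z^j/j!=e^{zx-v^2z^2/2}$. Since $W_j$ is centered for $j\ge1$, all moments of $W_1$ converge to those of $\mathcal N(0,v^2)$. So $W_1$ converges to this law, and
$$(3j)!\,\|t_j\|^2\to j!\,v^{2j}.\tag{13}$$

*Expansion.* Let $P$ be the law of $Y/\sqrt K$, let $Q=\mathcal N(0,I/K)$, and put $D=P-Q$. Products denote convolutions, and $\|\cdot\|_1$ is the total variation norm. For a fixed integer $J\ge1$, Bergström's identity reads
$$P^K=\sum_{j<J}\binom KjD^jQ^{K-j}+D^J\sum_{i=0}^{K-J}\binom{K-1-i}{J-1}P^iQ^{K-J-i}.\tag{14}$$
The coefficients of the last sum add up to $\binom KJ$.

We call a distribution $\phi\mapsto\mathbb E\langle T,\nabla^l\phi(U)\rangle$, where $T$ is a random tensor and $U$ a random point, a *term of order $l$ and size $\mathbb E\|T\|$*. Convolution adds orders and multiplies sizes. The laws $P$ and $Q$ share their first two moments. Taylor's formula and (12) therefore give
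$$KD=\mathcal T+\mathcal E,\qquad\mathcal T(\phi)=\langle t,\nabla^3\phi(0)\rangle,$$
where $\mathcal E$ consists of terms of orders $4,5,6$ and sizes $O(N^{3/2}/K)$, $O(N^2/K^{3/2})$, $O(N^3/K^2)$. These sizes tend to $0$, since $N=O(K^{3/5})$. Consequently, $(KD)^j-\mathcal T^j$ is a bounded number of terms of order at most $6j$ and size $o(1)$.

*Smoothing.* Let $\Lambda$ be multiplication by $|k|$ on $\mathcal H$. The following proposition is proved in the Appendix.

**Proposition 4.** *Let $Z=m^{-1/2}\sum_{i=1}^mX^{(i)}$, where the $X^{(i)}$ are independent copies of $X$ and $m\ge CN\log N$. There are a random variable $\chi\in[0,1]$ and a random vector $\mathbf s$ such that $\mathbb E[\chi\nabla\phi(Z)]=\mathbb E[\phi(Z)\mathbf s]$ for all smooth $\phi$, and*
$$\mathbb E[1-\chi]\le2Ne^{-cm/N},\qquad\mathbb E[\mathbf s\mathbf s^T]\preceq CI+C\frac{n^5}m\Lambda^{-2}.$$

Take $m=\lfloor K/(18J)\rfloor$. For large $K$, each measure $P^iQ^{K-J-i}$ has $(P^m)^{6J}$ or $(Q^m)^{6J}$ as a convolution factor.

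In the first case, replace each factor $P^m$ by the sub-probability measure $\Pi$ obtained by weighting with $\chi$. This changes the remainder in (14) by $O(K^JNe^{-cm/N})=o(1)$. The measure $\Pi$ satisfies the integration by parts formula of Proposition 4 with the vector $\mathbf s'=\sqrt{K/m}\,\Sigma^{1/2}\mathbf s$. Since $n^5/m$ is bounded, only boundedly many eigenvalues of $(n^5/m)\Lambda^{-2}$ exceed $1$, and they are bounded. Therefore
$$\mathcal I:=\mathbb E[\mathbf s'\mathbf s'^T]\preceq CJ\,I+M,\qquad M\succeq0,\qquad\operatorname{tr}M=O(1).\tag{15}$$
The bound on the trace may depend on $J$, but $C$ does not. In the second case, take $\Pi=Q^m$. Gaussian integration by parts then gives (15) with $M=0$.

Let $T$ be a symmetric tensor of order $l\le6J$. Integrating by parts once in each of $l$ independent factors, we obtain
$$\Big|\int\langle T,\nabla^l\phi\rangle\,d\Pi^{6J}\Big|\le\|\phi\|_\infty\,\mathbb E|\langle T,\mathbf s_1'\otimes\dots\otimes\mathbf s_l'\rangle|\le\|\phi\|_\infty\langle T,\mathcal I^{\otimes l}T\rangle^{1/2}.\tag{16}$$
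So terms of order at most $6J$ and size $o(1)$ are negligible after convolution with $\Pi^{6J}$.

For $T=t_J$, expand $(CJ\,I+M)^{\otimes3J}$ in (16). Each product containing $M$ contributes $O(\sup_{|\theta|=1}\|t_J(\theta,\cdot)\|^2)$, which is $o(1)$ by (12). Using (13), the upper limit of the norm of the remainder in (14) is at most
$$\frac{(CJ)^{3J/2}}{J!}\Big(\frac{J!\,v^{2J}}{(3J)!}\Big)^{1/2}\le\frac{(C'v)^J}{\sqrt{J!}}.$$

It remains to treat the first sum in (14). The difference between $Q^j$ and the Dirac mass at $0$ is a term of order $2$ and size $O(N/K)$. The Gaussian case of (16) thus shows that
$$\binom KjD^jQ^{K-j}=\frac{\mathcal T^jQ^K}{j!}+o(1)=\frac{W_j}{j!}\,\gamma+o(1)$$
in the norm $\|\cdot\|_1$. Let $K\to\infty$ and then $J\to\infty$. With $G\sim\mathcal N(0,1)$, we obtain
$$d_K^{N,\rho}=\tfrac12\|P^K-\gamma\|_1\to\tfrac12\,\mathbb E\big|e^{vG-v^2/2}-1\big|=\operatorname{erf}\big(v/\sqrt8\big).$$
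This is the stated formula. □

### 3.3. Critical sample size

**Theorem 3** (Threshold for Gaussianity)**.** *Suppose that Assumptions 1, 2 and 3 hold. Let $K\to\infty$, and let $N$ and $\rho\in[0,\rho_0]$ depend arbitrarily on $K$. Then*
$$d_K^{N,\rho}\to0\iff\frac K{N^{5/3}+\rho N^2}\to\infty,\qquad d_K^{N,\rho}\to1\iff\frac K{N^{5/3}+\rho N^2}\to0.$$

*Proof.* Put $b(n)=n^5+\rho n^6$. By passing to subsequences, we may assume that $K/b(n)\to\ell\in[0,\infty]$. If $\ell=\infty$, Theorems 1 and 2 give $d_K^{N,\rho}\to0$. If $0<\ell<\infty$, then $N\to\infty$, and the same theorems keep the distance away from $0$ and $1$.

Suppose that $\ell=0$. Fix $M>0$, and let $n'$ be the largest integer with $b(n')\le MK$. Then $n'\to\infty$, and eventually $n'\le n$ and $b(n')\ge MK/64$. Discarding the frequencies above $n'$ cannot increase total variation. Theorems 1 and 2, applied with $n'$, give $\liminf d_K^{N,\rho}\ge\operatorname{erf}\sqrt{cM}$. We conclude by letting $M\to\infty$. □

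## 4. Discussion

The consistency theorem of [6] leaves $K$, $N$ and $\rho$ unrelated. For the populations considered here, the Gaussian law of the estimate ties them together through (2). Above this threshold, every event involving the estimate has asymptotically the probability given by the Gaussian law with the true mean and covariance. Below it, a single realization of the estimate suffices to reject that law with an error probability tending to $0$.

The two terms of (2) balance when $\rho\asymp N^{-1/3}$, that is, when the Hausdorff error of the meshes is comparable to the shortest wavelength in $V^N$. Meshes with about $N^{1/3}$ faces thus already give the same order of critical sample size as smooth surfaces.

The positivity of the position density keeps the covariance nondegenerate. Populations which have been tightly registered are therefore not covered. Nonconvex surfaces, other bases and the exact constant in Theorem 1 are not treated either. When the template vanishes, the condition $K\gg N^{5/3}+\rho N^2$ remains sufficient, but we do not prove that it is necessary.

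## Appendix A: Proof of supporting propositions

We first give uniform versions of two classical facts: the average decay of Fourier transforms [4] and Porod's law [12].

**Lemma 1.** *Let $F=\partial\Omega^\rho$, and let $\lambda$ be a vector measure with $|\lambda|\le\sigma|_E$. Then*
$$\int_{|\xi|\le m}|\hat\lambda|^2\le Cm\,\sigma(E),\qquad\sum_{|k|\le m}|\hat\lambda(rR^{-1}k)|^2\le Cm\,\frac{(1+|r|)^3}{r^2}\,\sigma(E).\tag{17}$$
*The first bound holds for $m>0$, and the second for $m\ge1$ and $r\ne0$. For a fixed radial $G\in C_c^\infty(\mathbb R^3)$ and $m\ge1$,*
$$\frac1m\int G(\xi/m)\,|\widehat{\nu\sigma}(\xi)|^2d\xi=(2\pi)^2\sigma(F)\int_{\mathbb R}G(0,0,t)\,dt+O(\sqrt\rho+1/m).\tag{18}$$
*Formula (18) remains true if the integral over $\xi$ is replaced by the sum over $\mathbb Z^3$, and if $F$ is replaced by $y+rRF$ with $r\in[1,2]$.*

*Proof.* For a real radial Schwartz function $G$,
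$$\int G(\xi/m)|\hat\lambda(\xi)|^2d\xi=m^3\iint\hat G(m(x-x'))\,d\lambda(x)\cdot d\bar\lambda(x').$$
By Poisson summation, $\sum_kG(k/m)|\hat\lambda(rR^{-1}k)|^2$ has the same expression with the kernel $\sum_{l\in\mathbb Z^3}\hat G(m(rR(x-x')+2\pi l))$. For (17), choose $G\ge\mathbf 1_{B(0,1)}$ with $\hat G$ compactly supported, and use the area bound in (4). At most $C(1+|r|)^3$ indices $l$ contribute.

For (18), fix $x$ and write $F$ near $x$ as the graph of a function $\varphi$ over $\nu(x)^\perp$. Then $\nu(x)\cdot\nu(x')\,d\sigma(x')=dz$, and $|\varphi(z)|\le C|z|(|z|+\sqrt\rho)$ by (4). The rapid decay of $\hat G$ and $\nabla\hat G$ gives
$$m^2\int_F\hat G(m(x-x'))\,\nu(x)\cdot\nu(x')\,d\sigma(x')=\int_{\mathbb R^2}\hat G(z,0)\,dz+O(\sqrt\rho+1/m).$$
Fourier inversion yields (18), and the same argument applies to $y+rRF$. For the lattice sum, the terms with $l\ne0$ are $O(1/m)$, because the surface has diameter at most $4<2\pi$. □

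*Proof of Proposition 1.* The bound on $|X|^2$ follows from (5) and (17). We have $|a(\xi)|=|\xi||\widehat{\nu\sigma}(\xi)|$. With $m=|k|$ and $G(\xi)=|\xi|^2g(|\xi|)$, polar coordinates give
$$\mathbb E|X_k|^2\asymp\mathbb E\,\frac1m\int G(\xi/m)|\widehat{\nu\sigma}(\xi)|^2d\xi.$$
By (18), this is bounded above. It is also bounded below when $\rho_0$ is small and $m\ge m_0$.

For $1\le m\le m_0$, the integral equals $\int G(\xi/m)|\xi|^2|\widehat{\mathbf 1_{\Omega^\rho}}|^2d\xi$. It is positive by analyticity, and continuous in $m$ and in the body. The convex bodies in the unit ball with volume at least $c$ form a compact set, so the lower bound is again uniform.

Finally, $\langle X,\theta\rangle$ is a trigonometric polynomial in $y$ without constant term. By Parseval's identity, its variance and its second moment lie between $\min f$ and $\max f$ times $\sum_k|\theta_k|^2\,\mathbb E|X_k|^2$. □

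*Proof of Proposition 2.* Identify opposite points of $S^2$. For each $j$, take a maximal $\alpha_j/100$-separated set of directions, and let $[\omega]_j$ be its point nearest to $\omega$. This divides the directions into $O(\alpha_j^{-2})$ cells. Fix a Lipschitz function $\eta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi_j(x,\omega)=\eta\big(|\bar\nu(x)\times[\omega]_j|/\alpha_j\big).$$
On each cell, $\chi_j$ depends only on $x$, and its support has area $O(\alpha_j^2)$. A cap of radius $\vartheta\ge\alpha_j$ meets $O(\vartheta^2/\alpha_j^2)$ cells. Applying (17) cell by cell gives (7) and the first bound in (6).

It suffices to prove the second bound in (6) on the shell $m/2\le|\xi|\le m$, since the bounds for dyadic shells can be summed. Write $\alpha=\alpha_j\le2$, and fix a small constant $c_1$. If $\sqrt\tau>c_1\alpha$ or $m\alpha^2\le1$, then $8^{-j}(1+n/m)^{3/2}\ge c$, and the first bound suffices. We exclude these two cases.

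Fix one of the $O(\alpha^{-2})$ cells of the common refinement of the levels $j$ and $j-1$. On this cell, $\chi_j-\chi_{j-1}$ is a $C/\alpha$-Lipschitz function of $x$, supported where $\alpha/3\le|\bar\nu(x)\times\omega|\le3\alpha$. Split it into $O(1)$ bounded $C/\alpha$-Lipschitz pieces $\chi$, each supported within distance $c_1\alpha$ of a point $x_0$ of this support.

Choose coordinates with $x_0=0$ and $\bar\nu(x_0)=(0,0,1)$. Over $|z|\le4c_1\alpha$, the surface is the graph of a concave function $\varphi$. By (4), $|\nabla\varphi|\le\alpha/12$ if $c_1$ is small. For $\xi=(\zeta,t)$ in the shell, with direction in the cell, we have $|\zeta|\ge\alpha m/6$. The piece contributes $\mathrm i\xi\cdot\widehat{u_t}(\zeta)$, where
$$u_t=\chi\,(-\nabla\varphi,1)\,e^{-\mathrm it\varphi}.$$

By concavity, $|D^2\varphi|\le-\Delta\varphi$ as measures. Testing against a cutoff shows that their mass on $|z|\le3c_1\alpha$ is $O(\alpha^2)$. Together with the pointwise bound (4), this gives, for $|h|\le c_1\alpha$,
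$$\int_{|z|\le2c_1\alpha}|\nabla\varphi(z+h)-\nabla\varphi(z)|^2dz\le C\alpha^2|h|(|h|+\sqrt\rho).$$
Apply this to the amplitude of $u_t$, and to the first-order Taylor remainder of its phase. We get
$$\|u_t(\cdot+h)-u_t\,e^{-\mathrm it\nabla\varphi\cdot h}\|_{L^2}^2\le C\alpha^2\Big[\frac{|h|^2}{\alpha^2}+(1+m^2|h|^2)|h|(|h|+\sqrt\rho)\Big].\tag{19}$$
This also holds for $|h|>c_1\alpha$, since the left side is always $O(\alpha^2)$.

Let $\psi$ be an even Schwartz function on $\mathbb R^2$, with $\hat\psi=1$ on $|\zeta|\le1/12$ and $\hat\psi=0$ on $|\zeta|\ge1/6$. Put $s=1/(\alpha m)$ and $\psi_s=s^{-2}\psi(\cdot/s)$. Since $s|t\nabla\varphi|\le1/12$,
$$(\psi_s*u_t-u_t)(z)=\int\psi_s(h)\big[u_t(z+h)-u_t(z)e^{-\mathrm it\nabla\varphi(z)\cdot h}\big]dh.$$
The Fourier transform of the left side equals $-\widehat{u_t}$ on $|\zeta|\ge\alpha m/6$. Plancherel's identity and (19) give
$$\int_{|\zeta|\ge\alpha m/6}|\widehat{u_t}|^2d\zeta\le C\alpha^2\Big(\frac1{m^2\alpha^4}+\frac{\sqrt\rho}{m\alpha^3}\Big)\le C\alpha^2\,8^{-j}(1+n/m)^{3/2}.$$
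The last step uses $m\alpha^2\ge1$ and $\alpha^3=8^j\tau^{3/2}$. We multiply by $|\xi|^2\le m^2$, integrate over $|t|\le m$, and sum over pieces and cells. □

*Proof of Proposition 3.* In this proof, $F$ denotes the observed surface $y+rR\,\partial\Omega^\rho$. Put $L=\varepsilon\sqrt\tau$. Then $nL\ge2$, and in the stated limit $L\to0$ and $nL\to\infty$.

Choose $\psi_1$ on $\mathbb R$ and $\psi_2$ on $\mathbb R^2$ with smooth nonnegative Fourier transforms. We take $\hat\psi_1$ even and positive exactly on $1/8<|t|<1/2$. We take $\hat\psi_2$ radial, supported in the unit disc and positive at $0$. For $\omega\in S^2$, let $z_\perp$ be the projection of $z$ on $\omega^\perp$, and set
$$\Psi_\omega(z)=L^{-2}\psi_1(nz\cdot\omega)\,\psi_2(z_\perp/L),\qquad\hat\Psi_\omega(k)=n^{-1}\hat\psi_1(k\cdot\omega/n)\,\hat\psi_2(Lk_\perp).$$
For $x\in\mathcal D$, define
$$U(x,\omega)=\sum_{l\in\mathbb Z^3}\int_F\Psi_\omega(x'-x+2\pi l)\,\omega\cdot\nu(x')\,d\sigma(x')=\frac{-\mathrm i}{(2\pi)^3}\sum_{k\in I^N}\hat\Psi_\omega(k)\frac{\omega\cdot k}{|k|^2}X_ke^{\mathrm ik\cdot x}.$$
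We have $|\Psi_\omega(z)|\le CL^{-2}(1+|z|/L)^{-5}$. By (4), $|U|\le C$, and the points at distance more than $ML$ from $x$ contribute $O(M^{-2})$. Write $d\mathfrak m=n^3L^2\,dx\,d\omega$, and consider the cubic form
$$\mathcal C(X)=\int_{\mathcal D\times S^2}U(x,\omega)^3\,w(x)\cdot\omega\;d\mathfrak m.$$

*Norm.* The coefficient of $X_k$ in $U$ is $O(n^{-2})$, and it vanishes outside a set of directions $\omega$ of measure $O((nL)^{-2})$. So the coefficients of $\mathcal C$ are $O(n^{-5})$. They vanish unless $k_1+k_2+k_3$ lies in the finite spectrum of $w$ and $k_2$ is within distance $C/L$ of the line $\mathbb Rk_1$. There are $O(n^4L^{-2})$ such triples. Hence the array of coefficients has norm $O(n^{-3}L^{-1})$.

*Local limit.* We choose a reference surface $F^*$.

- If $\rho\le\varepsilon/n$, let $F^*=y+rR\,\partial\Omega$. In this case $n(L^2+\rho)\to0$.
- If $\rho>\varepsilon/n$, let $F^*$ consist of the points of $F$ at distance at least $\varepsilon^{1/4}\sqrt\rho$ from the edges. In this case $L\le\sqrt{2\varepsilon\rho}=o(\varepsilon^{1/4}\sqrt\rho)$. There are $O(1/\rho)$ faces, each of perimeter $O(\sqrt\rho)$, so the removed area is $O(\varepsilon^{1/4})$.

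In both cases, $F^*$ has area $\sigma(F)+o(1)$, and the flux of $w$ across it is $S^\rho(w)+o(1)$. Let $p\in F^*$, and let $e$ be the normal of $F^*$ at $p$. For bounded $z\in e^\perp$, the point of $F$ above $p+Lz$ has height $o(1/n)$ and normal $e+o(1)$.

For a fixed $M$, let $E_M$ be the set of pairs
$$x=p+\frac sn\,e,\qquad\omega=\pm\Big(e+\frac h{nL}\Big)^\circ,\qquad p\in F^*,\quad|s|\le M,\quad h\in e^\perp,\quad|h|\le M.$$
This parametrization is eventually injective. For each sign, $d\mathfrak m=(1+o(1))\,dp\,ds\,dh$, where $dp$ is area on $F^*$. The preceding remarks give, uniformly on $E_M$,
$$U(x,\omega)=\pm u(s,h)+o(1),\qquad u(s,h)=\int_{\mathbb R^2}\psi_1(h\cdot z-s)\,\psi_2(z)\,dz.\tag{20}$$
The Fourier transform of $u$ in $s$ is $\hat\psi_1(t)\hat\psi_2(th)$. It is smooth, compactly supported and nonnegative. So $u$ is a Schwartz function, and
$$c_2:=\iint u^2=\frac1{2\pi}\int\frac{\hat\psi_1(t)^2}{t^2}dt\int\hat\psi_2^2,\qquad c_3:=\iint u^3>0.$$
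Indeed, $c_3$ is the integral of a nonnegative function over $t_1+t_2+t_3=0$ and $h\in\mathbb R^2$. This function is positive at $(t_1,t_2,t_3)=(1/5,1/5,-2/5)$ and $h=0$.

*Complement of $E_M$.* Only directions within $O(1/(nL))$ of $\pm k^\circ$ contribute to $\int|\hat\Psi_\omega(k)|^2d\omega$. Parametrize them by their projection on $k^\perp$. Uniformly on $I^N$, we find
$$n^4L^2\int|\hat\Psi_\omega(k)|^2d\omega=G(k/n)+o(1),\qquad G(\xi)=\frac{2\hat\psi_1(|\xi|)^2}{|\xi|^2}\int\hat\psi_2^2.$$
Parseval's identity and Lemma 1 then give
$$\int U^2d\mathfrak m\le\frac1{(2\pi)^3n}\sum_{k\in I^N}\big(G(k/n)+o(1)\big)|\widehat{\nu\sigma}(k)|^2=2c_2\,\sigma(F)+o(1).$$
By (20), the set $E_M$ alone contributes $2\sigma(F)\iint_{|s|,|h|\le M}u^2+o(1)$. So the upper limit of the integral of $U^2$ outside $E_M$ tends to $0$ as $M\to\infty$. Since $U$ is bounded, the same holds for $|U|^3$.

Using (20) once more, we conclude that $\mathcal C(X)=2c_3S^\rho(w)+o(1)$. We take for $T$ the array of coefficients of $\mathcal C/(2c_3)$. □

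*Proof of Proposition 4.* For $p=1,2,3$, let $\partial_{ip}$ be the derivative with respect to the $p$th coordinate of the position $y_i$. By (5), it multiplies $X_k^{(i)}$ by $-\mathrm ik_p$. Define
$$A_{ip}=\Lambda^{-1}\partial_{ip}X^{(i)},\qquad\Gamma=\frac1m\sum_{i,p}\frac{A_{ip}A_{ip}^T}{f(y_i)}.$$
We have $|A_{ip}|^2\le CN$ and $|\partial_{iq}A_{ip}|^2\le Cn^2N$. Because of the weight $1/f$, Parseval's identity shows that $\Gamma_0=\mathbb E\Gamma$ is multiplication by $\mathbb E|X_k|^2$. So $\Gamma_0$ commutes with $\Lambda$. By Proposition 1, $4c_0I\preceq\Gamma_0\preceq CI$ for some $c_0>0$.

The matrix $\Gamma-\Gamma_0$ is a sum of independent centered symmetric matrices of norm at most $CN/m$, and
$$\mathbb E(\Gamma-\Gamma_0)^2\preceq(CN/m)\,I.\tag{21}$$
The matrix Bernstein inequality [15] states that such a sum, with summands bounded by $b$ and variance bounded by $v$, has norm larger than $x$ with probability at most $2N\exp(-x^2/(2v+2bx/3))$. Put $\chi=\eta(\|\Gamma-\Gamma_0\|_{\rm op}/c_0)$, with $\eta$ as in the proof of Proposition 2. Then $\mathbb P(\chi<1)\le2Ne^{-cm/N}$. On the support of $\chi$, both $\Gamma$ and $\Gamma^{-1}$ are bounded.

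Fix $\theta\in\mathcal H$. On this support, define a vector field $u$ on $\mathcal D^m$ by
$$\zeta=\Gamma^{-1}\Lambda^{-1}\theta,\qquad u_{ip}=\frac{\langle A_{ip},\zeta\rangle}{\sqrt m\,f(y_i)}.$$
Then $\sum_{i,p}u_{ip}\partial_{ip}Z=\Lambda\Gamma\zeta=\theta$. Integrating by parts in the positions gives $\mathbb E[\chi\,\partial_\theta\phi(Z)]=\mathbb E[\phi(Z)\langle\mathbf s,\theta\rangle]$, where
$$\langle\mathbf s,\theta\rangle=-\sum_{i,p}\frac{\partial_{ip}\big(f(y_i)\chi u_{ip}\big)}{f(y_i)}.$$
The right side is linear in $\theta$, so it defines $\mathbf s$. Write $\tilde u=\chi u$, which is Lipschitz. Two further integrations by parts, justified by approximation, give
$$\mathbb E\langle\mathbf s,\theta\rangle^2=\mathbb E\operatorname{tr}\big[(\nabla\tilde u)^2\big]-\mathbb E\sum_i\nabla^2\log f(y_i)(\tilde u_i,\tilde u_i)\le\mathbb E\|\nabla\tilde u\|^2+C\,\mathbb E|\tilde u|^2.\tag{22}$$

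On the support of $\chi$, we have $m^{-1}\sum_{i,p}\langle A_{ip},z\rangle^2\le C|z|^2$ for every $z\in\mathcal H$. Moving the Fourier multiplier onto $z$ also gives $m^{-1}\sum_{i,p,q}\langle\partial_{iq}A_{ip},z\rangle^2\le C|\Lambda z|^2$. Hence
$$|u|^2\le C|\zeta|^2\le C|\Lambda^{-1}\theta|^2,\qquad\|\nabla u\|^2\le C|\Lambda\zeta|^2+C\sum_{i,q}|\partial_{iq}\zeta|^2.$$
Since $\partial_{iq}\zeta=-\Gamma^{-1}(\partial_{iq}\Gamma)\zeta$,
$$\sum_{i,q}|\partial_{iq}\zeta|^2\le\frac C{m^2}\sum_{i,p,q}\Big(n^2N\langle A_{ip},\zeta\rangle^2+N\langle\partial_{iq}A_{ip},\zeta\rangle^2\Big)\le\frac{Cn^5}m|\Lambda^{-1}\theta|^2.$$

Next, put $\zeta_0=\Gamma_0^{-1}\Lambda^{-1}\theta$. Then $\zeta=\zeta_0-\Gamma^{-1}(\Gamma-\Gamma_0)\zeta_0$ and $\Lambda\zeta_0=\Gamma_0^{-1}\theta$. By (21),
$$\mathbb E[\chi^2|\Lambda\zeta|^2]\le C|\theta|^2+Cn^2\,\mathbb E|(\Gamma-\Gamma_0)\zeta_0|^2\le C|\theta|^2+\frac{Cn^5}m|\Lambda^{-1}\theta|^2.$$

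Finally, $|\nabla\chi|^2\le Cn^2N^2/m$, and $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. The condition $m\ge CN\log N$ gives $\mathbb P(\chi<1)\le1/N$. Therefore $\mathbb E[|\nabla\chi|^2|u|^2]\le C(n^5/m)|\Lambda^{-1}\theta|^2$. Inserting these bounds in (22) completes the proof. □
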